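\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Vh}{V_{\mathrm{hon}}}
\newcommand{\Vf}{V_{\mathrm{fix}}}
\newcommand{\Vc}{V_{\mathrm{cyc}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Manipulating the Control of Unknown\\ Strongly Monotone Games}
\author{Claude}
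\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a manager who steers an unknown strongly monotone game to $K$ linear constraints by adjusting prices in response to the observed violation. Chandak, Bistritz and Bambos conjectured that no group of players can profit from manipulating their dual ascent manager. We disprove the conjecture and determine how much a far-sighted coalition can gain. We assume that the other players run stochastic gradient play, can absorb the coalition's load, and respond to every price change in a bounded range. We first give an exact formula for the coalition's long-run payoff against dual ascent. For $K=1$ it is the best payoff available at a fixed clearing price. For $K=2$ it can be larger, because the coalition can make the prices cycle. We then construct a manager that holds the coalition to the fixed-price value, up to $T^{-\Omega(1/K)}$ after $T$ turns. If the coalition has a concave reward and affects the others only through prices, no convergent manager can enforce a lower value. Finally, for large even $K$, every manager with bounded prices concedes an excess of $T^{-O(1/K)}$ in some well-conditioned four-player game. Honest players can thus be controlled at a dimension-free rate, while stopping one manipulator can take exponentially many turns in $K$.
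\end{abstract}

\section{Introduction}
Prices let the operator of a large network meet system-wide targets without knowing its users. The operator raises the price of an overloaded resource, lowers the price of an idle one, and lets the users adapt. Chandak, Bistritz and Bambos \cite{CBB} proved that this rule, dual ascent, steers an unknown strongly monotone game to a Nash equilibrium (NE) that satisfies given linear constraints. The only feedback is the constraint violation.

That guarantee is for players who follow their gradients. A player who understands the rule knows that her load today sets her price tomorrow. It was conjectured in \cite[Section III]{CBB} that this knowledge is worthless even to a large group, since moving the price is costly and the effect fades. Behind the conjecture is a basic question about controlling unknown games. How much can strategic players take from a manager who sees only the violation, and how far can a better manager reduce this amount?

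We study a coalition that may use any strategy while the other players, the outsiders, run stochastic gradient play. The outsiders are assumed able to absorb the coalition's load and to respond to price changes (Assumptions \ref{a:absorb} and \ref{a:resp}). The benchmark is the \emph{fixed-price value} $\Vf$, the most the coalition can earn at a constant price when the constraints hold on average. We prove four results.
\begin{enumerate}
\item The conjecture fails for every manager that converges under honest play. If the coalition's reward is concave and its actions do not enter the outsiders' gradients, it obtains $\Vf$ against every such manager.
\item Against dual ascent the coalition's optimal long-run payoff is exactly $\Vc=\inf_\phi\max_\alpha H(\alpha,\nabla\phi(\alpha))$, for a function $H$ determined by the game. The same formula with arbitrary vector fields in place of gradients gives $\Vf$. The two values agree for one constraint, and they differ in a market with two goods.
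\item Dual ascent with a suitable alarm holds the coalition to $\Vf+O(T^{-c/K})$ over $T$ turns. Under honest play the alarm rings only finitely often.
\item The dependence on the number $K$ of constraints is unavoidable for managers with bounded prices. For large even $K$, every such manager concedes $\Vf+\Omega(T^{-32/K})$ in some game whose parameters are bounded by absolute constants.
\end{enumerate}
The first result is the classical logic of monopsony. The contribution of the paper is the other three.

\subsection{Related Work}
The convergence rate in \cite{CBB} has been studied further within non-expansive two time-scale stochastic approximation \cite{Chandak,Sarkar}. There, all iterates follow prescribed updates. It has long been known that competitive prices can be manipulated by misreporting preferences \cite{Hurwicz,Roberts}, and a similar imitation works against a learning Stackelberg leader \cite{Birmpas}. In these manipulations the system still settles at an equilibrium. Our main concern is with strategies that keep it from settling.

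The closest work is on strategizing against a learner. In two-player games, no-swap-regret learning holds an optimizer to her Stackelberg value, while other no-regret algorithms can concede more \cite{Deng,Mansour}. Fikioris, Sivan and Tardos obtain guarantees of this type under budget constraints \cite{FST1,FST2}. They use a form of calibration in \cite{FST2}, and \cite{FST1} illustrates how gradient descent is exploited by cycling. Games with more than two players are considered in \cite{Collina}. Our manager differs from these learners in having no utility of its own. It sees only the sum of the coalition's load and the loads of other agents who are themselves learning. For this setting we obtain the exact value of the standard algorithm, and a lower bound that covers all managers with bounded prices.

We use several known ideas. That gradient steps control test fields which are gradients appears in \cite{Ahunbay}. Averaging over a controlled fast variable follows \cite{Gaitsgory}, and the formula for $\Vc$ has the form of Ma\~n\'e's critical value \cite{CIPP}. After an alarm, our manager uses the fixed-point method for deterministic calibration \cite{KakadeFoster,FosterHart}. Calibration is known to be computationally hard \cite{HazanKakade}, but this says nothing about managers that do not calibrate. Lemma \ref{l:hide} is a version of the hidden-path bounds for Brouwer fixed points \cite{HPV,Babichenko,Rubinstein}, proved here in the form we need. Strongly monotone games do not contain hard fixed-point problems. The new step in our lower bound lets a manipulator present one to the manager anyway, and profit until it is solved.

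\subsection{Outline and Notation}
Section \ref{s:model} gives the model. Section \ref{s:alg} presents the new manager and states the theorems. Section \ref{s:analysis} proves the lemmas, from which the Appendix derives the theorems. Section \ref{s:example} works out the two-good market, and Section \ref{s:conc} concludes.

Norms are Euclidean. We write $\Pi_{\XX}$ for the projection onto $\XX$, and $\Pi_\rho$ for the projection onto the centered ball of radius $\rho$. We often sum by parts: if $|a_i|\le a$ and $\gamma_i>0$ is non-increasing, then
\begin{equation}\label{e:parts}
\Big|\sum_{i\le n}\frac{a_{i+1}-a_i}{\gamma_i}\Big|\le \frac{2a}{\gamma_n}.
\end{equation}

\section{Problem Formulation}\label{s:model}
Player $n\in\{1,\dots,N\}$ chooses $x_n$ in a compact convex set $\XX_n\subset\RR^{d_n}$. She has a Lipschitz reward $r_n(x)$ on $\XX=\prod_n\XX_n$, differentiable in $x_n$. The manager wants $Ax=\ell$, where $A=[A_1\cdots A_N]$ has $K$ rows. At price $\alpha\in\RR^K$, player $n$ has utility $r_n(x)-\ip{\alpha}{A_nx_n}$. Let $F(x)=(\nabla_{x_n}r_n(x))_n$.

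\begin{assumption}\label{a:mono}
$F$ is $L$-Lipschitz, and $\ip{F(x)-F(x')}{x-x'}\le-\mu\|x-x'\|^2$ on $\XX$ for some $\mu>0$.
\end{assumption}

Each price then has a unique NE $x^*(\alpha)$. A \emph{clearing price} is an $\alpha^*$ with $Ax^*(\alpha^*)=\ell$, and we write $x^*=x^*(\alpha^*)$.

Fix a coalition $S$. Write $x=(y,z)\in\YY\times\ZZ$ and $Ax=A_Sy+A_Oz$, where $y$ is the coalition's action and $z$ is the outsiders' action. Let $G(y,z)$ be the outsiders' part of $F$, and let $r_S=\sum_{n\in S}r_n$. The coalition's payoff is
\[
U(\alpha,x)=r_S(x)-\theta\ip{\alpha}{A_Sy}.
\]
Here $\theta=1$ if prices are actually paid, and $\theta=0$ if they are only control signals. The conjecture can be read either way, and we allow both unless stated otherwise.

At turn $t\ge1$ the manager posts $\alpha_t$, the coalition chooses $y_t$, and the manager observes $v_t=Ax_t-\ell$. The outsiders then update
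\begin{equation}\label{e:sgd}
z_{t+1}=\Pi_{\ZZ}\big(z_t+\eta_t(G(y_t,z_t)-A_O^\top\alpha_t+M_{t+1})\big).
\end{equation}
A \emph{manager} is any rule, possibly randomized, that maps past violations to the next price. The manager of \cite{CBB} is \emph{dual ascent}:
\begin{equation}\label{e:dual}
\alpha_{t+1}=\alpha_t+\epsilon_tv_t.
\end{equation}
A \emph{strategy} chooses $y_t$ using the game and the whole history, including $\alpha_t$ and $z_t$. Its average payoff is
\[
J_T=\frac1T\,\EE\sum_{t\le T}U(\alpha_t,x_t),
\]
and $J_T^*$ is the supremum of $J_T$ over strategies. Play is \emph{honest} if all players update as in \eqref{e:sgd}. Let $\FF_t$ be the history up to and including $y_t$. The noise and stepsizes are as in \cite{CBB}.

\begin{assumption}\label{a:noise}
$\EE[M_{t+1}\mid\FF_t]=0$ and $\EE[\|M_{t+1}\|^2\mid\FF_t]\le M_c$.
\end{assumption}

\begin{assumption}\label{a:step}
$\eta_t=t^{-\eta}$ and $\epsilon_t=t^{-\epsilon}$, where $\eta>1/2$ and $3\eta/2<\epsilon<1$.
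\end{assumption}

\subsection{What a Coalition Can Do at a Fixed Price}
A coalition may influence the outsiders even when the price does not move. To separate this from manipulation of the manager, consider the continuous-time form of \eqref{e:sgd} at a fixed price,
\begin{equation}\label{e:flow}
\dot z(\tau)\in G(y(\tau),z(\tau))-A_O^\top\alpha-N_{\ZZ}(z(\tau)),
\end{equation}
where $N_{\ZZ}$ is the normal cone. For piecewise constant $y(\cdot)$ there is a unique solution from each initial point, with speed at most $\max\|G-A_O^\top\alpha\|$ \cite{Brezis}. By Assumption \ref{a:mono}, two solutions with inputs $(y,\alpha)$ and $(y',\alpha')$ satisfy
\begin{equation}\label{e:contr}
\tfrac12\tfrac{d}{d\tau}\|z-z'\|^2\le-\mu\|z-z'\|^2+L\|y-y'\|\|z-z'\|-\ip{\alpha-\alpha'}{A_O(z-z')}.
\end{equation}

A \emph{plan} $\pi$ is a periodic function $y(\cdot)$ with finitely many constant pieces per period. We identify $y\in\YY$ with the constant plan. By \eqref{e:contr}, a plan and a price determine a unique periodic solution, which attracts all others at rate $\mu$. Let $v^\pi(\alpha)$ and $u^\pi(\alpha)$ be the averages of $Ax-\ell$ and $U(\alpha,x)$ along it. Averaging \eqref{e:contr} over a period gives
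\begin{equation}\label{e:coco}
\ip{v^\pi(\alpha)-v^\pi(\alpha')}{\alpha-\alpha'}\le-\mu\avg\|z-z'\|^2\le0.
\end{equation}

Let $\PP$ be the centered ball of radius $R$ in $\RR^K$, with $R$ known to the manager. The next assumption says that high prices make the outsiders absorb any load of the coalition. The one after it says that they react to each price change in $\PP$.

\begin{assumption}\label{a:absorb}
There is $\varsigma>0$ such that $\ip{\alpha}{v^\pi(\alpha)}\le-\varsigma\|\alpha\|$ for all plans $\pi$ and all $\|\alpha\|=R$.
\end{assumption}

\begin{assumption}\label{a:resp}
There is $m>0$ such that $\ip{v^\pi(\alpha)-v^\pi(\alpha')}{\alpha-\alpha'}\le-m\|\alpha-\alpha'\|^2$ for all plans $\pi$ and all $\alpha,\alpha'\in\PP$.
\end{assumption}

\begin{definition}
Let $\WW(\alpha)$ be the closure of $\{(v^\pi(\alpha),u^\pi(\alpha)):\pi\text{ a plan}\}$, and let
\[
H(\alpha,p)=\max_{(v,u)\in\WW(\alpha)}\big(u+\ip pv\big).
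\]
The \emph{honest}, \emph{fixed-price} and \emph{cyclic} values are
\begin{align*}
\Vh&=U(\alpha^*,x^*),\\
\Vf&=\max\{u:\alpha\in\PP,\ (0,u)\in\WW(\alpha)\},\\
\Vc&=\inf_{\phi\in C_c^\infty(\RR^K)}\ \max_{\alpha\in\PP}H(\alpha,\nabla\phi(\alpha)).
\end{align*}
\end{definition}
Under Assumptions \ref{a:absorb} and \ref{a:resp} the clearing price is unique and lies in $\PP$ (Lemma \ref{l:plans}). The definitions then give $\Vh\le\Vf\le\Vc$.

\subsection{Applications}\label{s:app}
\subsubsection{Resource Allocation with Congestion}
The assumptions allow the coalition's actions to enter the outsiders' rewards. Assumption \ref{a:absorb} holds for large $R$ whenever $\ell-A_S\YY$ lies in the interior of $A_O\ZZ$. Indeed, let $(\bar y,\bar z)$ be the average of a periodic solution. Averaging $\frac{d}{d\tau}\|z-z'\|^2$ for a fixed $z'\in\ZZ$ gives $\ip{\alpha}{A_O(\bar z-z')}\le\max\|G\|\operatorname{diam}\ZZ$. Now choose $A_Oz'=\ell-A_S\bar y-2\varsigma\alpha/\|\alpha\|$.

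Assumption \ref{a:resp} holds if some outsider $n$, such as a supplier, has $A_n$ of rank $K$ and stays interior along the periodic solutions for prices in $\PP$. Her averaged equation is $A_n^\top\alpha=\avg\nabla_{x_n}r_n$. Hence $\|\alpha-\alpha'\|$ is at most a constant times $\avg\|z-z'\|$, and \eqref{e:coco} applies.

\subsubsection{Markets}
Call the coalition \emph{price-coupled} if $G$ does not depend on $y$ and $r_S$ is concave in $y$. Every coalition is price-coupled in a \emph{market}, by which we mean a game where each $r_n$ depends only on $x_n$. For a price-coupled coalition, Assumption \ref{a:resp} says that the outsiders' equilibrium load is strongly decreasing in the price on $\PP$.

For example, take $r_n=2x_n-x_n^2/2$, $\XX_1=[0,3/2]$, $\XX_2=[0,4]$, the constraint $x_1+x_2=2$, $S=\{1\}$ and $R=2$. This game satisfies our assumptions and those of \cite{CBB}. If player 1 holds $x_1=y$, the price that meets the constraint is $y$. Honest play gives $y=1$, with utility $1/2$ and reward $3/2$. Holding $y=2/3$ gives utility $2/3$, and holding $y=3/2$ gives reward $15/8$.

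\section{Game Control Algorithm}\label{s:alg}
Dual ascent makes the violation average to zero over time. It does not make the violation average to zero over the turns on which a given price is posted. A coalition can therefore overload a resource at some prices and underload it at others. Algorithm \ref{alg} runs dual ascent while the violation is small. Otherwise it keeps a separate account of the violation near each price, and posts a price at which the nearby accounts cancel.

Set
\[
b=\tfrac12(\eta+2\epsilon-1),\qquad
\kappa=\min\big\{b-\eta,\ \epsilon-b,\ \epsilon+\tfrac\eta2-1,\ \tfrac{1-\epsilon}4\big\}.
\]
Assumption \ref{a:step} gives $\eta<b<2\epsilon-1<\epsilon$ and $\kappa>0$. \emph{Epoch} $e\ge0$ consists of the turns $T_e\le t<2T_e$, where $T_e=2^e$. It is divided into $B_e\ge T_e^{1-b}$ \emph{blocks} of $2^{\lfloor be\rfloor}$ turns.

For each epoch let $\Delta=3RB_e^{-1/(K+2)}$. The volume bound gives a $\Delta$-net $c_1,\dots,c_I$ of $\PP$ with $I\le B_e^{K/(K+2)}$. Let $\chi_i(\alpha)$ be proportional to $(2\Delta-\|\alpha-c_i\|)_+$, normalized so that $\sum_i\chi_i=1$ on $\PP$.

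\begin{algorithm}[t]
\caption{Game Control with an Alarm}\label{alg}
\textbf{Initialization:} any $\alpha_1\in\PP$.

\textbf{For each epoch $e\ge0$ do}
\begin{enumerate}
\item Starting from the current price, run $\alpha_{t+1}=\Pi_{\PP}(\alpha_t+\epsilon_tv_t)$. At the end of each block, raise the alarm if the sum of $\|v_t\|$ over the epoch so far exceeds $T_e^{1-\kappa}$.
\item After an alarm, set $D_1=\dots=D_I=0\in\RR^K$. In each remaining block of the epoch:
\begin{enumerate}
\item Post throughout the block the lexicographically first solution $a$ of $a=\Pi_{\PP}\big(a+\sum_i\chi_i(a)D_i\big)$.
\item Let $\bar v$ be the average violation in the block. Set $\tilde v=\bar v$ if $\|a\|<R$, and $\tilde v=\bar v-\ip{\bar v}{a}_+\,a/R^2$ otherwise.
\item Add $\chi_i(a)\tilde v$ to $D_i$ for each $i$.
\end{enumerate}
\end{enumerate}
\textbf{End}
\end{algorithm}

The price in step 2a exists by Brouwer's theorem. We make no claim that it can be computed efficiently. The algorithm does not know the game or the membership of the coalition.

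\subsection{Performance Guarantees}
Call a manager \emph{consistent} if honest play gives
\[
\frac1T\sum_{t\le T}\EE\big[\|x_t-x^*\|+\|\alpha_t-\alpha^*\|\big]\to0
\]
whenever Assumptions \ref{a:mono}--\ref{a:step} hold and the game has a unique clearing price, lying in $\PP$. The first theorem identifies the part of the gain that no such manager can prevent.

\begin{theorem}\label{t:static}
Let Assumptions \ref{a:mono}--\ref{a:resp} hold and let the coalition be price-coupled. Then some constant action gives $J_T\to\Vf$ against every consistent manager. In a market where the coalition's part $y^*$ of $x^*$ is interior to $\YY$, we have $\Vf>\Vh$ if $\theta=1$ and $A_Sy^*\ne0$, and also if $\theta=0$ and $A_S^\top\alpha^*\neq0$.
\end{theorem}

The second theorem gives the exact value of manipulating dual ascent.

\begin{theorem}\label{t:dual}
Let Assumptions \ref{a:mono}--\ref{a:resp} hold. Against dual ascent \eqref{e:dual}, from any initial state,
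\[
\lim_{T\to\infty}J_T^*=\Vc .
\]
Moreover, $\Vf=\inf_f\max_{\alpha\in\PP}H(\alpha,f(\alpha))$, where $f$ ranges over all smooth vector fields. In particular $\Vc=\Vf$ when $K=1$. For $K=2$ and $\theta=1$ there is a two-player market with $\Vc>\Vf=\Vh$.
\end{theorem}

The third theorem shows that the gap $\Vc-\Vf$ can be removed. Here $C$ depends only on $\eta,\epsilon$ and on upper bounds for the \emph{game parameters}: $1/\mu$, $L$, $\|A\|$, $\|\ell\|$, $M_c$, $R$, $\max\|x\|$, $\max\|F\|$, $\max|r_S|$, the Lipschitz constant of $r_S$, and $1/\varsigma$ and $1/m$ where these are assumed. It has no other dependence on the dimensions.

\begin{theorem}\label{t:alarm}
Under Assumptions \ref{a:mono}--\ref{a:step}, Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] It is consistent. If play is honest and $\PP$ contains a clearing price, then with probability 1 there are finitely many alarms, and $\frac1T\sum_{t\le T}\EE\|x_t-x^*\|\le CT^{-\kappa}$. Under Assumptions \ref{a:absorb} and \ref{a:resp}, honest play gives $|J_T-\Vh|\le CT^{-\kappa}$.
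\item[(b)] Under Assumption \ref{a:absorb}, every strategy gives $\EE\|\frac1T\sum_{t\le T}v_t\|\le CT^{-\kappa/(K+2)}$, and $\limsup_TJ_T^*\le\Vf$. If Assumption \ref{a:resp} also holds, then
\[
J_T^*\le\Vf+C\,T^{-\kappa/(K+2)}\qquad\text{for all }T\ge1.
\]
\end{enumerate}
\end{theorem}

The last theorem shows that the exponent must be of order $1/K$.

\begin{theorem}\label{t:lower}
Let $\theta=1$, $R=1$, and let Assumption \ref{a:step} hold. There are an absolute constant $c_0>0$ and a number $T_0=T_0(\eta)$ such that the following holds for every even $K\ge64/(1-\eta)$, every $T\ge T_0$ and every manager that posts prices in $\PP$. There is a noiseless four-player game, with a price-coupled coalition of one player, that satisfies Assumptions \ref{a:mono}--\ref{a:resp}, has all game parameters bounded by absolute constants, and has
\[
\Vh=\Vf=0,\qquad J_T^*\ge c_0\,T^{-32/K}.
\]
\end{theorem}

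\begin{remark}
By Theorems \ref{t:static} and \ref{t:alarm}, $\Vf$ is the least long-run payoff to which a consistent manager can hold a price-coupled coalition. We do not claim this for other coalitions. In the games of Theorem \ref{t:lower}, no fixed deviation pays, and under Algorithm \ref{alg} honest play earns $O(T^{-\kappa})$. A manipulator nevertheless earns at least an absolute constant per turn for horizons $T_0\le T\le e^K$.
\end{remark}

\section{Manipulation Analysis}\label{s:analysis}
Assumptions \ref{a:mono}--\ref{a:step} hold throughout this section. We first reduce the play in a block to a point of $\WW(\alpha)$. We then study the prices under each manager, and finally build the map used in the lower bound.

\subsection{Averaging over Blocks}
\begin{lemma}\label{l:plans}
\begin{enumerate}
\item[(a)] The maps $v^\pi$ and $u^\pi$ are $C$-Lipschitz on $\RR^K$, $\|v^\pi\|\le C$, and $\WW(\alpha)$ is compact and convex.
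\item[(b)] Under Assumption \ref{a:absorb}, its inequality holds for all $\|\alpha\|\ge R$. Each $v^\pi$ has a zero, the game has a clearing price, and all of these lie in $\PP$. They are unique under Assumption \ref{a:resp}.
\item[(c)] Under Assumption \ref{a:absorb}, for each $\rho>0$ there is $\Gamma\ge0$ such that
\begin{equation}\label{e:pen}
u\le\Vf+\rho+\Gamma\|v\|\qquad\text{for all }\alpha\in\PP,\ (v,u)\in\WW(\alpha).
\end{equation}
If Assumption \ref{a:resp} also holds, one can take $\rho=0$ and $\Gamma\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{e:contr}, the periodic solutions of one plan at two prices are within $\|A\|\|\alpha-\alpha'\|/\mu$ of each other. This gives the Lipschitz bounds. Now run many periods of $\pi$ followed by many periods of $\pi'$, and repeat. The transients have bounded integral, so such plans approximate any convex combination of the averages of $\pi$ and $\pi'$.

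(b) By \eqref{e:coco}, $\ip{\alpha/\|\alpha\|}{v^\pi(\alpha)}$ is non-increasing along rays, which extends the inequality. The map $\alpha\mapsto\Pi_{\PP}(\alpha+v^\pi(\alpha))$ has a fixed point. It cannot lie on the boundary, so it is a zero of $v^\pi$. The same argument applies to $Ax^*(\alpha)-\ell$, which is continuous and equals $v^y(\alpha)$ when $y$ is the coalition's part of $x^*(\alpha)$. By \eqref{e:coco} for the empty coalition, all clearing prices have the same NE. They are therefore zeros of $v^{y^*}$, and Assumption \ref{a:resp} gives uniqueness.

(c) The set of $(\alpha,v,u)$ with $\alpha\in\PP$, $(v,u)\in\WW(\alpha)$ and $u\ge\Vf+\rho$ is compact and has no point with $v=0$. So $\|v\|$ is bounded away from zero on it, which gives \eqref{e:pen}. Under Assumption \ref{a:resp}, the zero $\alpha^\pi$ of $v^\pi$ satisfies $\|\alpha-\alpha^\pi\|\le\|v^\pi(\alpha)\|/m$. Since $u^\pi(\alpha^\pi)\le\Vf$, part (a) finishes the proof.
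\end{proof}

Number the blocks consecutively. Block $j$ starts at turn $t_j$ with price $a_j=\alpha_{t_j}$ and has $n_j\asymp t_j^b$ turns. Let $\bar v_j$ and $\bar u_j$ be the averages of $v_t$ and $U(\alpha_t,x_t)$ over the block, and put
\[
\delta_j=\dist\big((\bar v_j,\bar u_j),\WW(a_j)\big).
\]
Within block $j$ let $\tau_t=\sum_{t_j\le i<t}\eta_i$. The coalition \emph{follows} $\pi$ in the block if $y_t=\pi(\tau_t)$.

\begin{lemma}\label{l:block}
Let the manager be Algorithm \ref{alg} or dual ascent. In the second case, constants may also depend on $\alpha_1$.
\begin{enumerate}
\item[(a)] Every strategy gives $\EE[\delta_j\mid\FF_{t_j}]\le Ct_j^{-\kappa}$.
\item[(b)] If the coalition follows $\pi$ in block $j$, then, with a constant $C_\pi$ depending on $\pi$,
\[
\EE\big[\|(\bar v_j,\bar u_j)-(v^\pi(a_j),u^\pi(a_j))\|\mid\FF_{t_j}\big]\le C_\pi(1+\|a_j\|)t_j^{-\kappa}.
\]
\item[(c)] Under honest play, the block average of $\EE\|x_t-x^*(a_j)\|$ is at most $Ct_j^{-\kappa}$.
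\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Theta=1+\|a_j\|$. Violations are bounded, so $\Theta\le Ct_j^{1-\epsilon}$, and $\|\alpha_t-a_j\|\le Ct_j^{b-\epsilon}$ in the block. We may assume $\mu\eta_{t_j}\le1$, since earlier blocks are absorbed in $C$.

Let $\tilde y(\tau)=y_t$ on $[\tau_t,\tau_{t+1})$. Let $\tilde z$ solve \eqref{e:flow} with input $(\tilde y,a_j)$ and initial point $z_{t_j}$, and write $\tilde z_t=\tilde z(\tau_t)$. The point $\tilde z_{t+1}$ lies in $\ZZ$ and is $\FF_t$-measurable. Hence
\[
\EE[\|z_{t+1}-\tilde z_{t+1}\|^2\mid\FF_t]\le\|z_t-\tilde z_{t+1}\|^2+2\eta_t\ip{G(y_t,z_t)-A_O^\top\alpha_t}{z_t-\tilde z_t}+C\eta_t^2\Theta^2,
\]
where we used $\|\tilde z_{t+1}-\tilde z_t\|\le C\eta_t\Theta$. Since $z_t\in\ZZ$, integrating $\frac d{d\tau}\|\tilde z-z_t\|^2$ over one step gives
\[
\|z_t-\tilde z_{t+1}\|^2\le\|z_t-\tilde z_t\|^2-2\eta_t\ip{G(y_t,\tilde z_t)-A_O^\top a_j}{z_t-\tilde z_t}+C\eta_t^2\Theta^2.
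\]
Combining these with strong monotonicity and Young's inequality,
\[
\EE[\|z_{t+1}-\tilde z_{t+1}\|^2\mid\FF_t]\le(1-\mu\eta_t)\|z_t-\tilde z_t\|^2+C\eta_t\big(\eta_{t_j}\Theta^2+t_j^{2(b-\epsilon)}\big).
\]
The last bracket is at most $Ct_j^{-2\kappa}$. By induction, $\EE[\|z_t-\tilde z_t\|^2\mid\FF_{t_j}]\le Ct_j^{-2\kappa}$ throughout the block.

The weights $\eta_t$ vary in the block by a factor $1+O(t_j^{b-1})$, and $\Theta t_j^{b-1}\le Ct_j^{-\kappa}$. So $(\bar v_j,\bar u_j)$ is within $Ct_j^{-\kappa}$, in conditional mean, of the time averages along $(\tilde y,\tilde z)$. Extend $\tilde y$ periodically to a plan. By \eqref{e:contr}, those time averages are within $C/(n_j\eta_{t_j})\le Ct_j^{-\kappa}$ of the averages of this plan. This proves (a).

In (b), $\tilde y$ differs from $\pi$ on a fraction at most $C_\pi t_j^{-\kappa}$ of the time, and an incomplete period takes up no larger a fraction. Integrating the bound $\frac d{d\tau}\|z-z'\|\le-\mu\|z-z'\|+L\|y-y'\|$ from \eqref{e:contr} gives the claim. For (c), take the coalition to be empty. Then $\tilde z$ converges to $x^*(a_j)$ at rate $\mu$.
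\end{proof}

\subsection{Prices under Dual Ascent}
Put $h_j=n_j\epsilon_{t_j}$ and $d_j=(\|a_j\|-R)_+$. Dual ascent gives
\begin{equation}\label{e:slow}
a_{j+1}=a_j+h_j\big(\bar v_j+O(t_j^{-\kappa})\big).
\end{equation}

\begin{lemma}\label{l:bounded}
Under dual ascent and Assumption \ref{a:absorb}, $\sup_j\EE\|a_j\|^2\le C$ and $\sum_{t_j\le T}n_j\EE d_j=o(T)$, uniformly over strategies.
\end{lemma}
\begin{proof}
The function $(\|\alpha\|-R)_+^2$ has a $2$-Lipschitz gradient. By \eqref{e:slow} and Lemmas \ref{l:plans}(b) and \ref{l:block}(a), all sufficiently large $j$ satisfy
\[
\EE d_{j+1}^2\le\EE d_j^2-\varsigma h_j\EE d_j+Ch_j^2 .
\]
We have $\sum_jh_j^2\le C\sum_tt^{b-2\epsilon}<\infty$, which gives the first claim. Now divide by $\epsilon_{t_j}$ and apply \eqref{e:parts}. This bounds $\sum_{t_j\le T}n_j\EE d_j$ by $C(T^\epsilon+\sum_{t_j\le T}n_jh_j)=o(T)$.
\end{proof}

The coalition can change its plan on the manager's time-scale. A \emph{schedule} is a periodic map $s\mapsto\pi_s$ with finitely many constant pieces per period. Under Assumptions \ref{a:absorb} and \ref{a:resp}, the equation
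\begin{equation}\label{e:ode}
\dot a(s)=v^{\pi_s}(a(s))
\end{equation}
leaves $\PP$ invariant and contracts at rate $m$. It therefore has a unique periodic solution in $\PP$. The \emph{value} of the schedule is the average of $u^{\pi_s}(a(s))$ along this solution.

\begin{lemma}\label{l:sched}
Let Assumptions \ref{a:absorb} and \ref{a:resp} hold.
\begin{enumerate}
\item[(a)] For each schedule there is a strategy against dual ascent for which $J_T$ converges to its value.
\item[(b)] The supremum $V$ of the values of all schedules satisfies $V\ge\Vc$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Constants here may depend on the schedule. Let $a(\cdot)$ be its periodic solution and let $s_j=\sum_{i<j}h_i$. In block $j$ the coalition follows $\pi=\pi_{s_j}$. Put $e_j=a_j-a(s_j)$ and $\hat e_j=\Pi_{\PP}a_j-a(s_j)$. Since $v^\pi$ is bounded and Lipschitz, Assumption \ref{a:resp} gives
\[
\ip{e_j}{v^\pi(a_j)-v^\pi(a(s_j))}\le-m\|\hat e_j\|^2+Cd_j .
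\]
Let $\iota_j$ indicate that the schedule switches in $[s_j,s_{j+1}]$. Comparing \eqref{e:slow} with \eqref{e:ode}, and using Lemma \ref{l:block}(b) and $\EE\|a_j\|^2\le C$, we get
\[
\EE\|e_{j+1}\|^2\le\EE\|e_j\|^2-2mh_j\EE\|\hat e_j\|^2+Ch_j\big(\EE d_j+t_j^{-\kappa}+\iota_j\big).
\]
There are $O(T^{1-\epsilon})$ switches by turn $T$, so $\sum_{t_j\le T}n_j\iota_j=O(T^{1-\epsilon+b})=o(T)$. Dividing by $\epsilon_{t_j}$ and using \eqref{e:parts} and Lemma \ref{l:bounded} gives $\sum_{t_j\le T}n_j\EE\|\hat e_j\|^2=o(T)$. By Lemmas \ref{l:block}(b) and \ref{l:bounded},
\[
J_T=\frac1T\sum_{t_j\le T}\frac{h_j}{\epsilon_{t_j}}\,u^{\pi_{s_j}}(a(s_j))+o(1).
\]
A period that starts near turn $t$ lasts $O(t^\epsilon)=o(t)$ turns. So $\epsilon_{t_j}$ is asymptotically constant over it, and $h_j\to0$. The weighted average over each period is thus a Riemann sum that converges to the value.

(b) For $\alpha\in\PP$, let $\psi(\alpha)$ be the supremum of $\int_0^{\bar s}(u^{\pi_s}(a(s))-V)\,ds$. The supremum is over all $\bar s\ge0$ and all $s\mapsto\pi_s$ with finitely many pieces, and $a$ solves \eqref{e:ode} from $a(0)=\alpha$. By contraction, each such integral is $C$-Lipschitz in $\alpha$. It is at most $0$ when $\alpha$ starts the periodic solution of the $\bar s$-periodic extension. Hence $\psi$ is finite and Lipschitz.

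Using a plan $\pi$ for a short time $s'$ and then continuing arbitrarily gives $\psi(\alpha)\ge\int_0^{s'}(u^\pi(a(s))-V)\,ds+\psi(a(s'))$. At each interior point of differentiability, letting $s'\to0$ yields $u^\pi(\alpha)+\ip{\nabla\psi(\alpha)}{v^\pi(\alpha)}\le V$ for every $\pi$. So $H(\alpha,\nabla\psi(\alpha))\le V$ almost everywhere in $\PP$.

For small $\rho>0$, let $\phi(\alpha)$ be the mean of $\psi((1-2\rho)\alpha+\rho\omega)$, where $\omega$ has a smooth density supported in $\PP$. This function is smooth near $\PP$, and we cut it off farther out. Since $H$ is convex in $p$ and locally Lipschitz, $H(\alpha,\nabla\phi(\alpha))\le V+C\rho$ on $\PP$.
\end{proof}

\subsection{Prices after an Alarm}
\begin{lemma}\label{l:cal}
After each block of step 2 in epoch $e$, we have $\sum_i\|D_i\|\le CB_e^{1-1/(K+2)}$. Under Assumption \ref{a:absorb}, each such block $j$ also has $\|\tilde v_j-\bar v_j\|\le\delta_j$.
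\end{lemma}
\begin{proof}
By the choice of $a$, either $\sum_i\chi_i(a)D_i=0$, or this vector is a positive multiple of $a$ and $\|a\|=R$. In both cases its inner product with $\tilde v$ is at most $0$. So a block increases $\sum_i\|D_i\|^2$ by at most $\|\tilde v\|^2\le C$. The Cauchy--Schwarz inequality gives $\sum_i\|D_i\|\le C\sqrt{IB_e}$, which is the first claim. If $\|a_j\|=R$, then every $(v,u)\in\WW(a_j)$ has $\ip{v}{a_j}\le0$, so $\ip{\bar v_j}{a_j}_+\le R\delta_j$.
\end{proof}

\subsection{A Map with a Hidden Zero}
\begin{lemma}\label{l:hide}
There is an absolute constant $\Lambda_0\ge2$ with the following property. Let $k\ge7$, $T\ge1$, $k'=\lfloor(k-1)/3\rfloor$ and $h=T^{-2/(k'-1)}/3840$. Then there is a random map $\Psi:\RR^k\to\RR^k$ such that:
\begin{enumerate}
\item[(a)] $\Psi$ is $\Lambda_0$-Lipschitz, $\|\Psi\|\le1$, and $\ip{\Psi(z)}{z}\ge0$ for $\|z\|\ge2$.
\item[(b)] If a randomized algorithm evaluates $\Psi$ at $T$ adaptively chosen points, then with probability at least $1/2$ all the values have norm at least $h/6$.
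\end{enumerate}
\end{lemma}
\begin{proof}
We move the zero of a simple map to the far end of a long random path.

\emph{The path.} Take mutually orthogonal $k'$-dimensional subspaces $E_0,E_1,E_2$ of $\RR^{k-1}$. Let $p_0=0$. For $1\le i\le2T$, let $p_i$ be independent and uniform on the unit sphere of $E_{i\bmod3}$. Let $\gamma:[0,l]\to\RR^{k-1}$ traverse the polygon $p_0p_1\cdots p_{2T}$ at unit speed, and extend it by constants to $\RR$. Edge lengths are deterministic, and adjacent edges meet at $45^\circ$ or $60^\circ$.

Put $d=60h$, and let $\mathcal E$ be the event that all vertices are more than $4d$ apart. Off $\mathcal E$ we set $\Psi=0$. On $\mathcal E$, for $u,u'\in[0,l]$,
\begin{equation}\label{e:bilip}
\|\gamma(u)-\gamma(u')\|\le d\quad\Longrightarrow\quad|u-u'|\le3\|\gamma(u)-\gamma(u')\|.
\end{equation}
For equal or adjacent edges this follows from $\sin22.5^\circ>1/3$. Otherwise one of the two points is not on the first edge, and its component in one of the subspaces is $\lambda p_i$ with $\lambda\ge1/2$ and $i\ge1$. The other point's component there is $\lambda'p_{i'}$ with $i'\ne i$. If these are within $d$, then $\|p_i-p_{i'}\|\le4d$, which $\mathcal E$ excludes.

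\emph{A coordinate along the path.} Let $\varrho(\xi)$ be the distance from $\xi\in\RR^{k-1}$ to the path. Call $u\in[0,l]$ \emph{near} $\xi$ if $\|\xi-\gamma(u)\|\le d/2$. For $\varrho(\xi)<4h$ define
\[
s(\xi)=\min\{u+4\|\xi-\gamma(u)\|:u\text{ near }\xi\}.
\]
If $u'$ attains the minimum and $u$ is near $\xi$, then \eqref{e:bilip} gives
\[
u-3\|\xi-\gamma(u)\|+\|\xi-\gamma(u')\|\le s(\xi)\le u+4\|\xi-\gamma(u)\|.
\]
Hence
\begin{equation}\label{e:coord}
|s(\xi)-u|\le4\|\xi-\gamma(u)\|\qquad\text{for every $u$ near $\xi$}.
\end{equation}
Also $\|\xi-\gamma(u')\|\le7\varrho(\xi)<28h$. So minimizers remain near under moves of $\xi$ shorter than $2h$, and $s$ is locally $4$-Lipschitz.

\emph{The map.} Write $z=(\xi,\nu)\in\RR^{k-1}\times\RR$. Let $r(z)$ be the distance from $z$ to the union of the path at height $\nu=0$ and the ray $\{0\}\times(-\infty,0]$. Let $\chi=\min\{1,(3-\varrho/h)_+,(9-|\nu|/h)_+\}$, and define $\Psi=(\Psi_1,\Psi_2)$ by
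\[
\Psi_1=\chi\,\big(\xi-\gamma(s(\xi)+\nu)\big)+(1-\chi)\Pi_{2h}\xi,\qquad
\Psi_2=\Pi_h\min\{r-h,\ \nu+1\}.
\]
On the support of $\chi$, \eqref{e:coord} gives $\|\xi-\gamma(s(\xi)+\nu)\|\le5\varrho+|\nu|\le24h$. Since $\chi$ is $1/h$-Lipschitz, $\Psi$ has an absolute Lipschitz constant, and $\|\Psi\|\le25h\le1$.

Let $\|z\|\ge2$, so that $\chi=0$. If $|\nu|\ge1$, both $\ip{\Psi_1}{\xi}$ and $\nu\Psi_2$ are nonnegative. If $|\nu|<1$, then $\ip{\Psi_1}{\xi}\ge2h$ and $\nu\Psi_2\ge-h$. This proves (a).

\emph{Small values.} Suppose $\|\Psi(z)\|<h/6$. From $\Psi_2$ we get $r>5h/6$, and either $|\nu+1|<h/6$ or $r<7h/6$. There are three cases.
\begin{itemize}
\item If $|\nu+1|<h/6$, then $\chi=0$ and $\|\xi\|\ge r$. So $\|\Psi_1\|>5h/6$, a contradiction.
\item If $r<7h/6$ and $\nu<-8h$, then $\|\xi\|=r$. By \eqref{e:coord} with $u=0$, we have $s(\xi)+\nu<0$. So $\Psi_1=\xi$, again a contradiction.
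\item If $r<7h/6$ and $\nu\ge-8h$, then $\chi=1$. Let $u$ be the point of $[0,l]$ closest to $s(\xi)+\nu$. Then $\|\xi-\gamma(u)\|<h/6$, and \eqref{e:coord} gives $|s(\xi)-u|<4h/6$. If $0<u<l$, this says $|\nu|<4h/6$. If $u=0$, it gives $\nu<4h/6$. Both imply $r<5h/6$, so we must have $u=l$.
\end{itemize}
Thus $\|\Psi(z)\|\ge h/6$ unless $\xi$ is within $h$ of $p_{2T}$.

\emph{Queries.} The value $\Psi(\xi,\nu)$ is determined by the edges within $d/2$ of $\xi$, together with their indices. Call query $j$ \emph{lucky} if its $\xi$ is within $d/2$ of an edge $[p_i,p_{i+1}]$ with $i\ge2j-1$. On $\mathcal E$, every query with a value of norm below $h/6$ is lucky.

Consider the modified run in which query $j$ is answered using only $p_0,\dots,p_{2j-1}$. On $\mathcal E$ it agrees with the true run until the first lucky query. In the modified run, query $j$ is independent of all $p_i$ with $i\ge2j-1$. To be within $d/2$ of $[p_i,p_{i+1}]$, the normalized component of $\xi$ in one of the two subspaces must be within $2d$ of the corresponding endpoint. A spherical cap of Euclidean radius $\rho\le1$ has measure at most $\rho^{k'-1}$. So the probability that $\mathcal E$ fails or some query is lucky is at most
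\[
2T^2(4d)^{k'-1}+4T^2(2d)^{k'-1}\le6/16 .\qedhere
\]
\end{proof}

\section{A Market Where Only Cycling Pays}\label{s:example}
We now give the example in Theorem \ref{t:dual}. There are two goods and $\theta=1$. The coalition is a buyer with action $y$, the outsider is a supplier with action $z$, and the constraint is $y-z=0$. The supplier's reward is $-c(z)$ and the buyer's reward is $r(y)=\ip{\nabla c(y)}{y}$, where
\begin{align*}
c(q)&=\tfrac12(q_1+q_2)^2+\tfrac3{q_1}+\tfrac4{q_2}+q_1+2q_2,\\
r(q)&=(q_1+q_2)^2-\tfrac3{q_1}-\tfrac4{q_2}+q_1+2q_2.
\end{align*}
At $q^0=(1,1)$ we have
\[
\nabla c=0,\qquad
\nabla^2c=\begin{pmatrix}7&1\\1&9\end{pmatrix}\succ0,\qquad
\nabla^2r=\begin{pmatrix}-4&2\\2&-6\end{pmatrix}\prec0 .
\]
Take $\ZZ$ to be a small ball around $q^0$. Take $R$ so small that the supply $z(\alpha)=(\nabla c)^{-1}(\alpha)$ is interior to $\ZZ$ on $\PP$. Then $v^\pi(\alpha)=\bar y-z(\alpha)$, where $\bar y$ is the average of $\pi$. Assumptions \ref{a:mono} and \ref{a:resp} hold, and so does Assumption \ref{a:absorb} if $\YY$ is a small enough ball around $q^0$.

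A buyer who holds any $y$ faces the price $\nabla c(y)$ and earns exactly $0$. By Theorem \ref{t:static}, $\Vh=\Vf=0$.

Let $f(\alpha)=\nabla r(z(\alpha))-\alpha$. Its Jacobian at $0$ is $\nabla^2r\,(\nabla^2c)^{-1}-I$. This is not symmetric, because the two Hessians do not commute. By Green's theorem there is a small oriented circle around $0$, with unit tangent $\omega(\alpha)$, on which $z(\alpha)$ is interior to $\YY$ and $\ip f\omega$ has mean $\beta>0$. For small $\lambda>0$, the action $y=z(\alpha)+\lambda\omega(\alpha)$ shows that on this circle
\[
H(\alpha,\nabla\phi(\alpha))\ge\lambda\ip{f(\alpha)+\nabla\phi(\alpha)}{\omega(\alpha)}-\tfrac L2\lambda^2 .
\]
The term in $\nabla\phi$ has mean zero on the circle. Hence $\Vc\ge\lambda\beta-L\lambda^2/2$, which is positive for small $\lambda$.

\section{Conclusion}\label{s:conc}
When the outsiders can absorb the coalition's load and respond to prices, the gain from manipulating dual ascent has two parts. The first, $\Vf-\Vh$, is ordinary market power, and for price-coupled coalitions no consistent manager can remove it. The second, $\Vc-\Vf$, comes from driving the prices around a cycle, and it needs at least two constraints. A manager who sees only the violation can remove the second part. With bounded prices, doing so takes exponentially many turns in $K$ in the worst case.

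Three questions remain. The exponents in Theorems \ref{t:alarm} and \ref{t:lower} agree only up to a constant factor. The games in Theorem \ref{t:lower} have externalities, and we do not know whether markets admit a dimension-free guarantee. We also do not know the least enforceable value for coalitions that are not price-coupled.

\appendices
\section{Proofs from Section \ref{s:alg}}

\subsection{Proof for Theorem \ref{t:static}}
Since $G$ does not depend on $y$, the outsiders' periodic solution is a point $z(\alpha)$ that does not depend on the plan. Let $\bar y$ be the average of a plan $\pi$. Then $v^\pi=v^{\bar y}$, and $u^\pi\le u^{\bar y}$ by Jensen's inequality. As $\YY$ is compact, $\Vf=u^y(\alpha^y)$ for some $y\in\YY$, where $\alpha^y$ is the zero of $v^y$.

Let the coalition always play this $y$. The manager's feedback is that of honest play in the outsiders' game with target $\ell-A_Sy$. The unique clearing price of that game is $\alpha^y\in\PP$, so consistency gives $J_T\to\Vf$.

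In a market with $y^*$ interior, $\nabla r_S(y^*)=A_S^\top\alpha^*$. If $\theta=0$ and this vector is nonzero, a nearby constant action has a higher reward. If $\theta=1$, put $q=A_Sy^*$ and $y=(1-\lambda)y^*$. The outsiders' load changes by $\lambda q$, so \eqref{e:coco} gives $\ip{\alpha^y-\alpha^*}{q}\le-\lambda\mu\|q\|^2/\|A\|^2$. Therefore
\begin{align*}
u^y(\alpha^y)-\Vh&=\big[r_S(y)-r_S(y^*)+\lambda\ip{\alpha^*}{q}\big]-(1-\lambda)\ip{\alpha^y-\alpha^*}{q}\\
&\ge-\tfrac L2\lambda^2\|y^*\|^2+\lambda(1-\lambda)\mu\|q\|^2/\|A\|^2,
\end{align*}
which is positive for small $\lambda>0$. \qed

\subsection{Proof for Theorem \ref{t:dual}}
Lemma \ref{l:sched} gives $\liminf J_T^*\ge\Vc$. For the upper bound, fix $\phi\in C_c^\infty(\RR^K)$ and let constants depend on it. We have $\phi(\alpha_{t+1})-\phi(\alpha_t)=\epsilon_t\ip{\nabla\phi(\alpha_t)}{v_t}+O(\epsilon_t^2)$. By \eqref{e:parts}, $\sum_{t\le T}\ip{\nabla\phi(\alpha_t)}{v_t}=O(T^\epsilon)$. Replacing $\alpha_t$ by $a_j$ in block $j$ changes this sum by $o(T)$. The map $\alpha\mapsto H(\alpha,\nabla\phi(\alpha))$ is Lipschitz, so
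\[
\bar u_j+\ip{\nabla\phi(a_j)}{\bar v_j}\le\max_{\alpha\in\PP}H(\alpha,\nabla\phi(\alpha))+C(\delta_j+d_j).
\]
Multiply by $n_j$, sum, and apply Lemmas \ref{l:block}(a) and \ref{l:bounded}. An incomplete last block contributes $O(T^b)$ in expectation. Thus $J_T^*\le\max_{\PP}H(\alpha,\nabla\phi(\alpha))+o(1)$, and $J_T^*\to\Vc$.

Every field $f$ satisfies $\max_{\PP}H(\alpha,f(\alpha))\ge\Vf$. Conversely, the minimax theorem and \eqref{e:pen} give, for each $\alpha\in\PP$,
\[
\min_{\|p\|\le\Gamma}H(\alpha,p)=\max_{(v,u)\in\WW(\alpha)}(u-\Gamma\|v\|)\le\Vf+\rho .
\]
A minimizer $p$ at $\alpha$ satisfies $H(\cdot,p)\le\Vf+2\rho$ in a neighborhood of $\alpha$. Combine finitely many such $p$ by a smooth partition of unity. Since $H$ is convex in $p$, the resulting field has $H(\alpha,f(\alpha))\le\Vf+2\rho$ on $\PP$. For $K=1$ every smooth field on $\PP$ is a gradient, so $\Vc=\Vf$. Section \ref{s:example} gives the example for $K=2$. \qed

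\subsection{Proof for Theorem \ref{t:alarm}}
(a) Consider honest play in epoch $e$ with the alarm disabled. The equilibrium condition $\ip{F(x^*)-A^\top\alpha^*}{x_t-x^*}\le0$ and strong monotonicity give
\begin{align*}
\EE[\|x_{t+1}-x^*\|^2\mid\FF_t]&\le(1-2\mu\eta_t)\|x_t-x^*\|^2-2\eta_t\ip{\alpha_t-\alpha^*}{v_t}+C\eta_t^2,\\
\|\alpha_{t+1}-\alpha^*\|^2&\le\|\alpha_t-\alpha^*\|^2+2\epsilon_t\ip{\alpha_t-\alpha^*}{v_t}+C\epsilon_t^2 .
\end{align*}
Divide by $\eta_t$ and $\epsilon_t$ respectively and add. The inner products cancel, and \eqref{e:parts} gives $\sum\EE\|x_t-x^*\|^2\le CT_e^\epsilon$ over the epoch, from any initial state. Hence $\sum\EE\|x_t-x^*\|\le CT_e^{(1+\epsilon)/2}\le CT_e^{1-2\kappa}$.

The true process agrees with this one until an alarm. By Markov's inequality, an alarm has probability at most $CT_e^{-\kappa}$. The Borel--Cantelli lemma gives finitely many alarms, and summing over epochs gives the bound on $x_t$.

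By Lemma \ref{l:block}(c), also $\frac1T\sum_{t\le T}\EE\|x^*(\alpha_t)-x^*\|\le CT^{-\kappa}$. If $\alpha^*$ is unique, compactness gives for each $\rho>0$ a constant $C_\rho$ with $\|\alpha-\alpha^*\|\le\rho+C_\rho\|x^*(\alpha)-x^*\|$ on $\PP$. This proves consistency. Under Assumptions \ref{a:absorb} and \ref{a:resp}, \eqref{e:contr} gives the sharper bound $m\|\alpha-\alpha^*\|\le\|v^{y^*}(\alpha)\|\le C\|x^*(\alpha)-x^*\|$. So $|J_T-\Vh|\le CT^{-\kappa}$.

(b) Fix $\rho$ and $\Gamma$ as in \eqref{e:pen}, and put $V'=\Vf+\rho$. Consider the blocks of epoch $e$ completed by turn $T$, each of length $n$. The blocks in step 1 have $\sum_jn\|\bar v_j\|\le T_e^{1-\kappa}+Cn\le CT_e^{1-\kappa}$. By \eqref{e:pen} they satisfy
\[
\sum_jn(\bar u_j-V')\le C\Gamma T_e^{1-\kappa}+(1+\Gamma)\sum_jn\delta_j .
\]
For the blocks in step 2, let $w_i=\sum_j\chi_i(a_j)$. If $\chi_i(a_j)>0$, then $(\bar v_j,\bar u_j)$ is within $\delta_j+C\Delta$ of $\WW(c_i)$. This set is convex, so we may apply \eqref{e:pen} to the average of these points with weights $\chi_i(a_j)$. Using $\|\tilde v_j-\bar v_j\|\le\delta_j$, we obtain
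\[
\sum_j\chi_i(a_j)(\bar u_j-V')\le\Gamma\|D_i\|+C(1+\Gamma)\Big(w_i\Delta+\sum_j\chi_i(a_j)\delta_j\Big).
\]
Sum over $i$ and multiply by $n$. By Lemma \ref{l:cal},
\[
\sum_jn(\bar u_j-V')\le C(1+\Gamma)\Big(T_eB_e^{-1/(K+2)}+\sum_jn\delta_j\Big).
\]
Now use Lemma \ref{l:block}(a) and $B_e\ge T_e^\kappa$, and sum over epochs. An incomplete block contributes $O(T^b)$. For $\rho\le1$ this gives
\[
J_T^*\le\Vf+\rho+C(1+\Gamma)T^{-\kappa/(K+2)},
\]
and both payoff claims follow from Lemma \ref{l:plans}(c). The blocks in step 2 also satisfy $\|\sum_j\bar v_j\|\le\sum_i\|D_i\|+\sum_j\delta_j$, so the same estimates bound the average violation. \qed

\subsection{Proof for Theorem \ref{t:lower}}
We build two games, indexed by $\sigma=\pm1$, and a strategy that gives the manager the same feedback in both. Each game is strongly monotone. However, at prices that the outsiders have adapted to, the average of the coalition's two marginal payoffs contains the hard map of Lemma \ref{l:hide}.

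\emph{The games.} Let $k=K/2$, take $\Psi$ from Lemma \ref{l:hide}, and put $\Lambda=\Lambda_0+2\ge4$. On $\RR^k$ define
\[
\Phi(z)=\tfrac1{20}\Psi(20z)+2(z-\Pi_{1/10}z),\qquad g(z)=\frac{\Phi(z)-2z}{\Lambda}.
\]
Then $\Phi$ is $\Lambda$-Lipschitz, $g$ is $1$-Lipschitz, and $\|\Lambda g\|\le1/4$. Lemma \ref{l:hide}(a) also gives $\|\Phi(z)\|\ge\|\Psi(20z)\|/20$.

There are three outsiders. Their actions $z^1,z^2,z^3$ lie in the ball of radius $2$ in $\RR^k$ and start at $0$. Their rewards are
\[
-\tfrac12\|z^1\|^2,\qquad-\tfrac12\|z^2-\sigma g(z^3)\|^2,\qquad-\tfrac12\|z^3-z^1\|^2 .
\]
Write $q=(z^1,z^2)$ and $e=z^1-z^3$. Let $G'(z)=(-z^1,\ \sigma g(z^3)-z^2)$ collect the gradients of the first two outsiders. The fourth player is the coalition. Her action $y$ lies in the ball of radius $3/4$ in $\RR^{2k}$, the constraint is $y+q=0$, and her reward is
\[
r_S=-\tfrac12y^\top Q_\sigma y+\tfrac12q^\top Q_\sigma q-\ip{G'(z)}{q}+\Lambda^2\|e\|^2,
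\qquad
Q_\sigma=\begin{pmatrix}I&\sigma\Lambda I\\ \sigma\Lambda I&(\Lambda^2+1)I\end{pmatrix}.
\]
Her gradient is $-Q_\sigma y$, and the eigenvalues of $Q_\sigma$ lie in $[(\Lambda^2+2)^{-1},\Lambda^2+2]$. The outsiders' gradients do not involve $y$ and are strongly monotone with constant $1-1/\sqrt2$. So Assumption \ref{a:mono} holds and the coalition is price-coupled.

At a price $\alpha=(\alpha^1,\alpha^2)\in\PP$, the outsiders' equilibrium is interior, with $e=0$ and $q=-\alpha+(0,\sigma g(-\alpha^1))$. Hence Assumption \ref{a:absorb} holds with $\varsigma=3/16$, and Assumption \ref{a:resp} holds with $m=1/2$. All game parameters are bounded by absolute constants. With $v=y+q$, the payoff is
\begin{equation}\label{e:payoff}
U=\ip{Q_\sigma q-\alpha}{v}-\tfrac12v^\top Q_\sigma v-\ip{G'(z)-\alpha}{q}+\Lambda^2\|e\|^2 .
\end{equation}
It vanishes whenever $v=0$ and the outsiders are at equilibrium. By Theorem \ref{t:static}, $\Vh=\Vf=0$.

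\emph{The strategy.} For a sequence $a_t$, write $\dot a_t=(a_{t+1}-a_t)/\eta_t$. Define $w=(w^1,w^2)$ and $\zeta$, both starting at $0$, by
\[
\dot w=-w-\alpha,\qquad\dot\zeta=g(z^3)-\zeta .
\]
Since $\eta_t\le1$, we have $\|w\|\le1$ and $\|\Lambda\zeta\|\le1/4$. By induction the projections in \eqref{e:sgd} are inactive, and
\[
z^1=w^1,\qquad z^2=w^2+\sigma\zeta,\qquad\dot z^3=e,\qquad\|z^3\|\le1 .
\]
Put $\varphi=\Phi(z^3)$, so that $\|\varphi\|\le9/4$. Let $c=1/16$ and $\lambda=(1-\frac1{2\|w\|})_+\in[0,\frac12]$, so that $\lambda w=w-\Pi_{1/2}w$. The coalition plays $y=v-q$, where
\[
v=\lambda w+c\,(\varphi,0).
\]
This is feasible because $\|y\|\le\frac12+\frac9{64}+\frac1{16}<\frac34$.

The points $w_t$ and $z^3_t$ are functions of past prices alone. Given $\Psi$ and the manager's random seed, all prices and violations are therefore the same for both signs $\sigma$. Moreover, the interaction can be simulated with one evaluation of $\Psi$ per turn, at $20z_t^3$. Lemma \ref{l:hide}(b) gives
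\begin{equation}\label{e:large}
\frac1T\sum_{t\le T}\EE\|\varphi_t\|^2\ge\frac12\Big(\frac h{120}\Big)^2 .
\end{equation}

\emph{The payoff.} Call a sequence \emph{negligible} if it has the form $\dot a_t+O(\eta_t)$ with $a_t$ bounded, all constants being absolute. By \eqref{e:parts}, its sum over $T$ turns is $O(T^\eta)$. We write $\simeq$ and $\gtrsim$ for equality and inequality up to negligible terms.

The term $\ip{G'(z)-\alpha}{q}=\ip{\dot q}{q}$ is negligible. So is $\ip{\dot w}{\lambda w}$, because $\lambda w$ is the gradient of $\frac12(\|w\|-\frac12)_+^2$ and is Lipschitz in $w$. Let $Q=\frac12(Q_++Q_-)=\operatorname{diag}(I,(\Lambda^2+1)I)$. The average of $Q_\sigma q$ over the two signs is $Qw+(\Lambda\zeta,0)$. Substitute $-\alpha=w+\dot w$ in \eqref{e:payoff}. The average payoff $\bar U$ over the two games satisfies
\begin{align*}
\bar U\simeq{}&\Big[(\lambda-\tfrac{\lambda^2}2)w^\top Qw+\lambda\|w\|^2+\lambda\ip{\Lambda\zeta-c\varphi}{w^1}\Big]\\
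&+c\ip{2z^1+\Lambda\zeta+\dot z^1}{\varphi}-\tfrac{c^2}2\|\varphi\|^2+\Lambda^2\|e\|^2 .
\end{align*}
The bracket is nonnegative, since $\lambda>0$ only if $\|w\|>\frac12$, while $\|\Lambda\zeta-c\varphi\|<\frac12$. Put $\omega=\zeta-g(z^3)$. The definition of $g$ and the identity $\dot z^1=\dot e+e$ give
\[
2z^1+\Lambda\zeta+\dot z^1=\varphi+3e+\Lambda\omega+\dot e .
\]
The last three terms arise when the manager moves prices faster than the outsiders adapt. We bound them by the coalition's reward $\Lambda^2\|e\|^2$. First,
\[
\ip{3e+\Lambda\omega}{\varphi}\ge-\tfrac14\|\varphi\|^2-18\|e\|^2-2\Lambda^2\|\omega\|^2 .
\]
Second, $\|\dot\varphi\|\le\Lambda\|e\|$, so the product rule gives $\ip{\dot e}{\varphi}\simeq-\ip e{\dot\varphi}\ge-\Lambda\|e\|^2$. Third, $\|\dot\omega+\omega\|\le\|e\|$, so $0\simeq2\ip{\dot\omega}{\omega}\le\|e\|^2-\|\omega\|^2$. Together these give
\[
\bar U\gtrsim\big(\tfrac{3c}4-\tfrac{c^2}2\big)\|\varphi\|^2+\big(\Lambda^2-c(18+\Lambda+2\Lambda^2)\big)\|e\|^2\ge\tfrac1{32}\|\varphi\|^2 .
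\]

Since $K>128$, we have $k'-1\ge(K-12)/6\ge K/8$, so $h^2\ge T^{-32/K}/3840^2$. By \eqref{e:large}, the mean of $J_T$ over $\Psi$ and $\sigma$ is at least $2c_0T^{-32/K}-CT^{\eta-1}$, with $c_0>0$ and $C$ absolute. As $32/K\le(1-\eta)/2$, this is at least $c_0T^{-32/K}$ for $T\ge T_0(\eta)$. Some realization of $(\Psi,\sigma)$ attains at least the mean, and it is the required game. \qed

\end{document}
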